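\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mb}{mb}
\DeclareMathOperator{\st}{ster}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\title{Approximately Latent-Free mDAGs}
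\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that if every distribution obeying the equality constraints of a
discrete hidden variable DAG model is at total variation distance less than
$1/14$ from that model, then these distributions form exactly a fully observed
DAG model. This holds for every graph and every fixed state-space, including the
binary one. With at least $k$ states per variable the threshold rises to
$1-O(k^{-1/2}\log k)$, which is optimal up to the logarithm. The threshold
$1/14$ remains valid when the hidden variables are quantum.
\end{abstract}

\section{Introduction}

If some variables in a directed acyclic graph (DAG) model are hidden, and
nothing is assumed about their state-spaces, then the possible distributions of
the other variables form a \emph{marginal model}. These models are indexed by
the hypergraphs called mDAGs \citep{evans16}. We write $\M(\G)$ for the model of
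an mDAG $\G$, and take all observed variables to have finitely many states.

A marginal model is described by polynomial equalities and inequalities
\citep{rosset18}, and its equalities are those of the nested Markov model
\citep{evans18}. \citet{hlp14} asked which graphs impose nothing beyond
conditional independence. \citet{evans23} proved that $\M(\G)$ has no
non-trivial inequalities if and only if it is the model of a DAG without latent
variables. This theorem underlies the classification of small graphs by
\citet{khanna23}. \citet{aws25} take that work further, and stress that the
presence of inequalities could depend on the numbers of states.

In practice the inequalities are usually ignored, so one would like to know when
little is lost by doing so. Could they become arbitrarily weak in a large graph,
while the equalities remain unlike those of any DAG? Evans's theorem does not
say, since it gives no lower bound on their strength. One step of its proof also
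stores a copy of one variable inside another, and so does not apply as it stands
to binary variables.

To make the question precise, let $\Mb(\G)$ be the set of distributions that
satisfy every polynomial equation valid on $\M(\G)$. Let $d$ be total variation
distance, and put
\[
\delta(\G)=\sup_{p\in\Mb(\G)}d(p,\M(\G)),\qquad
\Delta(\G)=\min_{\Hh}\sup_{p\in\M(\Hh)}d(p,\M(\G)),
\]
where $\Hh$ ranges over DAGs on the observed vertices with
$\M(\G)\subseteq\M(\Hh)$. Thus $\delta$ is the error made by dropping the
inequalities, and $\Delta$ is the error made by passing to the best DAG
supermodel. Evans's theorem concerns the case in which these vanish. We show
that they are \emph{equal} whenever $\delta$ is below the threshold
\[
\tau_k=\max\left\{\frac1{14},\;1-\frac{17\log_2k}{\sqrt k}\right\},
\]
which does not depend on the graph.

\begin{thm}\label{thm:main}
Let $\G$ be an mDAG, and fix finite state-spaces for its vertices, each of size
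at least $k\ge2$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] There is a DAG $\Hh$ with $\Mb(\G)=\M(\Hh)$, and so
$\delta(\G)=\Delta(\G)$.
\item[(b)] There is a distribution $p\in\Mb(\G)$, under which at most four
variables are non-constant, such that $d(p,\M(\G))\ge\tau_k$.
\end{itemize}
Consequently $\min\{\Delta(\G),\tau_k\}\le\delta(\G)\le\Delta(\G)$. The
alternative between (a) and (b) becomes false if $\tau_k$ is replaced by any
number greater than $1-\lfloor\sqrt k\rfloor/k$.
\end{thm}

The bound $\delta\le\Delta$ is immediate: a DAG model is defined by polynomial
equations, so it contains $\Mb(\G)$ if it contains $\M(\G)$. The first part of
the next result recovers Evans's theorem, separately for each state-space.

\begin{cor}\label{cor:main}
(i) For any fixed state-spaces of size at least two, $\M(\G)$ is described by
equality constraints alone if and only if it is a DAG model.
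(ii) For every mDAG, the suprema of $\delta(\G)$ and $\Delta(\G)$ over all such
state-spaces are equal.
\end{cor}

Section \ref{sec:basic} gives notation and two examples. Section
\ref{sec:nested} recalls the nested model and introduces three graphical
obstructions, in whose absence (a) holds. Section \ref{sec:obs} shows that each
obstruction gives (b), and completes the proof, which does not use the theorem
of \citet{evans23}. Section \ref{sec:quantum} treats quantum latent variables.
The longer graphical and counting arguments are in the appendices.

\section{Basic concepts for mDAGs}\label{sec:basic}

\begin{dfn}
An \emph{mDAG} $\G$ consists of a DAG on a finite set $V$ and a simplicial
complex on $V$ containing all singletons, whose members are called \emph{faces}.
Distinct vertices in a common face are \emph{siblings}, written $a\lr b$. We
write $a\sto b$ if $a\to b$ or $a\lr b$ (or both). Distinct vertices are
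\emph{adjacent}, written $a\sim b$, if $a\sto b$ or $b\sto a$; otherwise we write
$a\not\sim b$.
\end{dfn}

The induced subgraph on $K\subseteq V$ is denoted by $\G_K$. A non-empty set $S$
is \emph{bidirected-connected} if any two of its vertices are linked by a chain
of siblings within $S$. The maximal such sets are the \emph{districts}, and
$\dis(v)$ is the one containing $v$. We write $\pa(S)$ for the set of all parents
of members of $S$, and define
\[
\st(S)=S\setminus\pa(S),\qquad
\mb(v)=\bigl(\dis(v)\cup\pa(\dis(v))\bigr)\setminus\{v\}.
\]
Members of $\st(S)$ are called \emph{sterile} in $S$.

\subsection{Marginal models}

\begin{dfn}
The \emph{marginal model} $\M(\G)$ consists of the laws of $X_V$ generated by
equations $X_v=f_v(X_{\pa(v)},(\xi_B)_{B\ni v})$, where there is one latent
variable $\xi_B$ for each face $B$, and these are independent.
\end{dfn}

These laws satisfy the conditional independences given by m-separation in $\G$.
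In particular, a childless vertex $v$ is m-separated from the remaining vertices
by $\mb(v)$ \citep{richardson03}. We shall often use
\begin{equation}\label{eq:overlap}
1-d(p,q)=\sum_x\min\{p(x),q(x)\}\le\sum_x\sqrt{p(x)q(x)}.
\end{equation}

Suppose all state-spaces have size at least $k$. For $2\le j\le k$ we identify
$\Z_j=\{0,\dots,j-1\}$ with a subset of each of them. If $p$ is a distribution on
$\Z_j^K$, let $p^\circ$ be its extension in which all variables outside $K$ are
zero. The next lemma is a metric form of the idea behind e-separation
\citep{evans12}. It is the reason that our bounds do not depend on the size of
the graph.

\begin{lem}\label{lem:restrict}
Give $\G_K$ the state-space $\Z_j^K$. Then
$d(p^\circ,\M(\G))\ge d(p,\M(\G_K))$. Moreover, if $p\in\Mb(\G_K)$ then
$p^\circ\in\Mb(\G)$.
\end{lem}

\begin{proof}
Take equations generating $q\in\M(\G)$. Set the variables outside $K$ to zero,
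and make each vertex of $K$ output zero in place of any value outside $\Z_j$.
This gives a law $q'\in\M(\G_K)$. Latent values that produced $(x_K,0)$ with
$x_K\in\Z_j^K$ still do so, whence $q(x_K,0)\le q'(x_K)$. By \eqref{eq:overlap},
$d(p^\circ,q)\ge d(p,q')$. The second claim holds because $p\mapsto p^\circ$ is
linear and maps $\M(\G_K)$ into $\M(\G)$.
\end{proof}

We also need a special case of known equivalence rules \citep{hlp14,evans16}.
Suppose that $a$ has no parents and exactly one sibling $b$. To \emph{orient} $a$
is to delete the face $\{a,b\}$ and add the edge $a\to b$, if it is absent. This
does not change the model. Indeed, in the new graph $b$ can sample
$\xi_{\{a,b\}}$ from its conditional law given $X_a$, and in the old graph
$\xi_{\{a,b\}}$ can carry the value of $X_a$.

\subsection{Examples}

The first example shows that the error $\delta$ can be small without being zero.
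Hence $\Mb(\G)$ cannot be replaced by $\M(\G)$ in Theorem \ref{thm:main}(a).

\begin{exm}
Take $n\ge3$ binary vertices and no directed edges, and let every proper subset
be a face. Proposition \ref{prop:dag} below shows that $\Mb(\G)$ is the whole
simplex. The inequality of \citet{finner92} gives
$q(x)^{n-1}\le\prod_aq(x_a)$ on $\M(\G)$. This fails for $n$ copies of a fair
bit, so $\delta(\G)>0$.

Given any $p$, let the face omitting $a$ carry a uniform variable $U_a$ on
$[0,1]$. Put $T=\sum_aU_a$, and choose $t$ with $\Pr(T>t)=p(X_1=1)$. Vertex $a$
can compute the indicator of $T-U_a>t$, and unless $t<T\le t+1$ all these bits
equal the indicator of $T>t$. Vertex $1$ outputs its bit. The others use their
bits, and further randomness from their common face, to sample from
$p(\cdot\mid x_1)$. Hence $\delta(\G)\le\sup_t\Pr(t<T\le t+1)$, which tends to
zero as $n\to\infty$ by the central limit theorem.
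\end{exm}

The second example proves the last sentence of the theorem.

\begin{exm}\label{exm:sharp}
Let $\G$ be the Bell graph $u\to w\lr v\gets z$, with $k$ states at each vertex.
Suppose $\Mb(\G)=\M(\Hh)$. Each consecutive pair can be perfectly correlated
while the other variables are constant, so is adjacent in $\Hh$. Since
$X_u\indep X_v$ and $X_w\indep X_z$ throughout $\Mb(\G)$, both $w$ and $v$ must be
colliders on this path in $\Hh$. This is impossible, so (a) fails.

Now take $p\in\Mb(\G)$, and note that $X_u\indep(X_v,X_z)$ under $p$. Let $T$
consist of the $j=\lfloor\sqrt k\rfloor$ most probable values of $X_z$, so that
$p(T)\ge j/k$. Draw $X_u$ from its margin, and $X_z$ from its margin conditioned
on $T$. Let the face $\{w,v\}$ carry a uniform $z^*\in T$ and a draw $v^*$ from
$p(x_v\mid z^*)$. Set $X_v=v^*$ and draw $X_w$ from $p(x_w\mid X_u,v^*,z^*)$. The
resulting $q\in\M(\G)$ has $q(x)\ge p(x)/(j\,p(T))$ whenever $x_z\in T$. So
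$1-d(p,q)\ge\min\{p(T),1/j\}\ge j/k$, and $\delta(\G)\le1-\lfloor\sqrt k\rfloor/k$.
\end{exm}

\section{Nested Markov model}\label{sec:nested}

We use the recursive definition of the nested model.

\begin{dfn}
A probability kernel $q(x_R\mid x_{\pa(R)\setminus R})$ is \emph{nested Markov
for} $R\subseteq V$ if $R=\emptyset$, or if both of the following hold.
\begin{itemize}
\item[(N1)] If $\G_R$ has several districts, then $q$ is a product of nested
Markov kernels for them.
\item[(N2)] For each $r\in\st(R)$, the sum $\sum_{x_r}q$ is a nested Markov
kernel for $R\setminus\{r\}$.
\end{itemize}
The \emph{nested model} $\mathcal N(\G)$ is the set of distributions that are
nested Markov for $V$.
\end{dfn}

\begin{thm}[\citealp{evans18}]\label{thm:evans}
For finite state-spaces, $\M(\G)$ and $\mathcal N(\G)$ have the same Zariski
closure. In particular, every strictly positive member of $\mathcal N(\G)$ lies
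in $\Mb(\G)$.
\end{thm}

\subsection{Parameterizing sets}

The following notion also comes from \citet{evans18}.

\begin{dfn}
A set $A$ is \emph{parameterizing}, with \emph{base} $S$, if $S$ is
bidirected-connected and $\st(S)\subseteq A\subseteq S\cup\pa(S)$.
\end{dfn}

Every distribution $p$ on $\Z_j^K$ has a unique expansion
$j^{|K|}p=1+\sum_{\emptyset\ne A\subseteq K}f_A(x_A)$ in which $f_A$ sums to zero
over each one of its arguments. We call $A$ \emph{active} if $f_A\ne0$. A set on
which $p$ has a uniform margin has no active subsets.

\begin{lem}\label{lem:member}
If the active sets of $p$ are parameterizing in $\G$, with bases that intersect
pairwise, then $p^\circ\in\Mb(\G)$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:restrict}, applied to the whole vertex set, we may assume that
every state-space is $\Z_j$. Let $S_A$ be the base of an active set $A$. Take
$0<t<1$ and a positive product distribution $\pi$ that is uniform on $K$, and put
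\[
q_R=\pi(x_R)\Bigl(1+t\sum_{A:\,S_A\subseteq R}f_A(x_A)\Bigr).
\]
This depends only on the variables in $R\cup\pa(R)$.

Suppose $r\in\st(R)$ and $S_A\subseteq R$. If $r\in S_A$ then
$r\in\st(S_A)\subseteq A$. If $r\notin S_A$ then $r\notin A$, because
$r\notin\pa(S_A)$. Hence $\sum_{x_r}q_R=q_{R\setminus\{r\}}$, and by repetition
$q_R$ sums to one over $x_R$. Also, the bases contained in $R$ all lie in one
district of $\G_R$, so $q_R$ is the product of the $q_D$ over the districts $D$,
and all but at most one factor equals $\pi(x_D)$.

By induction on $|R|$, every positive $q_R$ is therefore nested Markov. As $q_V$
is positive, Theorem \ref{thm:evans} puts it in the closed set $\Mb(\G)$. Now let
$t\to1$, and let $\pi$ concentrate at zero outside $K$.
\end{proof}

\subsection{Unobstructed graphs have the equalities of a DAG}

\begin{dfn}
An \emph{obstruction} is one of the following configurations of distinct
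vertices, in each of which $u\not\sim v$.
\begin{itemize}
\item[(O1)] A parameterizing pair $\{u,v\}$.
\item[(O2)] A parameterizing triple $\{u,w,v\}$ for which $u\sto w$ and $v\sto w$
do not both hold.
\item[(O3)] A quadruple $(u,w,v,z)$ with $u\sto w$, $w\lr v$ and $z\sto v$, such
that $z\sto w$ fails, and either $z\not\sim w$ or $z\to v$.
\end{itemize}
An mDAG with no obstruction is \emph{unobstructed}.
\end{dfn}

Pairs of type (O1) correspond to the non-adjacent densely connected pairs studied
by \citet{evans21}. Parameterizing sets of size at most three were used by
\citet{hu20} to decide Markov equivalence of ancestral graphs. Note that induced
subgraphs of an unobstructed mDAG are unobstructed.

Our main graphical result is the following, proved in Appendix \ref{app:sink}. It
lets us remove one vertex at a time, in the manner of \citet{dor92}.

\begin{prop}\label{prop:sink}
A non-empty unobstructed mDAG has a childless vertex $v$ such that every member
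of $\mb(v)$ is a parent or a sibling of $v$.
\end{prop}

\begin{prop}\label{prop:dag}
If $\G$ is unobstructed, there is a DAG $\Hh$ with the same adjacencies such that
$\Mb(\G)=\M(\Hh)$ for all finite state-spaces. Moreover, $\M(\Hh)$ is defined by
conditional independences that correspond to m-separations in $\G$.
\end{prop}

\begin{proof}
We use induction on $|V|$, the case of one vertex being trivial. Take $v$ from
Proposition \ref{prop:sink}, so that $N=\mb(v)$ is the set of vertices adjacent
to $v$. Let $\Hh'$ be the DAG for $\G'=\G_{V\setminus\{v\}}$, and form $\Hh$ by
adding $v$ with parent set $N$. Then $\M(\Hh)$ is defined by the independences
for $\Hh'$ together with
\begin{equation}\label{eq:local}
X_v\indep X_{V\setminus(N\cup\{v\})}\mid X_N.
\end{equation}
Since $v$ is childless, all of these are m-separations in $\G$. Hence
$\Mb(\G)\subseteq\M(\Hh)$.

For the reverse inclusion, let $F$ be a polynomial vanishing on $\M(\G)$. Take
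equations generating some $p\in\M(\G')$, and let $0<\eta<1$. For each sibling $a$
of $v$, let the face $\{a,v\}$ with probability $\eta$ override the equation for
$X_a$ by a uniformly chosen value. Call the new law of $X_{V\setminus\{v\}}$
$p_\eta$; it tends to $p$ as $\eta\to0$.

Let $E$ be the event that all siblings of $v$ are overridden. Vertex $v$ can tell
whether $E$ occurs, and if it does then $v$ knows $X_N$. Draw $X_v$ from an
arbitrary kernel $\kappa(\cdot\mid X_N)$ on $E$, and from the uniform
distribution $\upsilon$ otherwise. The joint law is in $\M(\G)$, so by
\eqref{eq:local} it equals $p_\eta\kappa'$, where
\[
\kappa'(\cdot\mid x_N)=\theta(x_N)\kappa(\cdot\mid x_N)+(1-\theta(x_N))\upsilon,
\qquad\theta(x_N)=\Pr(E\mid X_N=x_N).
\]
We have $\theta(x_N)>0$ whenever $p_\eta(x_N)>0$, since overriding each sibling
by the value it already takes changes no outcome. For the other $x_N$ the choice
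of $\kappa'(\cdot\mid x_N)$ is immaterial.

Thus the polynomial $\kappa'\mapsto F(p_\eta\kappa')$ vanishes on a neighbourhood
of the uniform kernel, and hence on all kernels. Letting $\eta\to0$ gives
$F(p\kappa')=0$ for all $p\in\M(\G')$. For fixed $\kappa'$ this is a polynomial
equation in $p$, so it holds on $\Mb(\G')=\M(\Hh')$. Therefore $F$ vanishes on
$\M(\Hh)$.
\end{proof}

\section{mDAGs with obstructions}\label{sec:obs}

We now turn each obstruction into a member of $\Mb(\G)$ that is far from
$\M(\G)$.

\subsection{Pairs and triples}

\begin{prop}\label{prop:parity}
Let $K$ be an obstruction of type (O1) or (O2), and let $p$ be uniform on
$\{x\in\Z_k^K:\sum_ax_a=0\bmod k\}$. Then $p^\circ\in\Mb(\G)$ and
$d(p^\circ,\M(\G))\ge1-k^{-1/2}$.
\end{prop}

\begin{proof}
The only active set is $K$, so Lemma \ref{lem:member} gives the first claim. For
the second, by Lemma \ref{lem:restrict} it suffices to consider $q\in\M(\G_K)$.
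In case (O2), $w$ m-separates $u$ and $v$ in $\G_K$. So \eqref{eq:overlap} and
two uses of the Cauchy--Schwarz inequality give
\[
1-d(p,q)\le\frac1k\sum_{x_w}\sqrt{q(x_w)}\sum_{x_u+x_v=-x_w}
\sqrt{q(x_u\mid x_w)q(x_v\mid x_w)}
\le\frac1k\sum_{x_w}\sqrt{q(x_w)}\le k^{-1/2}.
\]
In case (O1) we have $X_u\indep X_v$, and so
$1-d(p,q)\le k^{-1/2}\sum_{x_u+x_v=0}\sqrt{q(x_u)q(x_v)}\le k^{-1/2}$.
\end{proof}

\subsection{Quadruples}

Obstructions of type (O3) reduce to three forms, as we show in Appendix
\ref{app:forms}.

\begin{lem}\label{lem:forms}
Suppose that $\G$ has no obstruction (O1), and that $K=\{u,w,v,z\}$ carries an
obstruction (O3). By orienting vertices, and relabelling if necessary, $\G_K$ can
be turned into one of:
\begin{itemize}
\item[(i)] $u\to w\lr v\gets z$, possibly with either or both of $u\to z$ and
$w\to z$;
\item[(ii)] $u\lr w\lr v$ and $u\gets z\to v$, possibly with $w\to z$;
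\item[(iii)] the cycle $u\lr w\lr v\lr z\lr u$.
\end{itemize}
In $\G_K$ itself, no face has more than two vertices and no two siblings have a
common parent.
\end{lem}

For these graphs we abbreviate a state $(x_u,x_w,x_v,x_z)$ to $x=(u,w,v,z)$. In
form (i), every member of the model can be written as
\begin{equation}\label{eq:formi}
q(x)=r(u)\,s(z\mid u,w)\,Q(x),\qquad
Q(x)=\Pr\{f(\lambda,u)=w,\ g(\lambda,z)=v\}.
\end{equation}
In form (ii), with $\alpha$ and $\lambda$ independent, it can be written as
\begin{equation}\label{eq:formii}
q(x)=s(z\mid w)\,Q(x),\qquad
Q(x)=\Pr\{h(\alpha,z)=u,\ f(\alpha,\lambda)=w,\ g(\lambda,z)=v\}.
\end{equation}
Here $r$ and $s$ are probability kernels, and private noise has been absorbed
into $\alpha$ and $\lambda$.

\begin{lem}\label{lem:perm}
Given permutations $\phi_{uz}$ of $\Z_j$ for $u,z\in\Z_j$, let $p$ be uniform on
$\Omega=\{x\in\Z_j^4:w=\phi_{uz}(v)\}$. Then $p\in\Mb(\G)$ if $\G$ has form (i)
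or (ii). If $q$ is given by \eqref{eq:formi}, then $1-d(p,q)\le\sqrt\omega$, where
$\omega=j^{-2}\sum_{x\in\Omega}Q(x)$.
\end{lem}

\begin{proof}
The margins on $\{u,w,z\}$ and $\{u,v,z\}$ are uniform, so every active set $A$
contains $w$ and $v$. Apply Lemma \ref{lem:member} with base $\{w,v\}$ in form
(i), and base $A\setminus\{z\}$ in form (ii). Each triple $(u,w,z)$ occurs once in
$\Omega$, so $\sum_\Omega r(u)s(z\mid u,w)=j$. By \eqref{eq:overlap} and
Cauchy--Schwarz, $1-d(p,q)\le j^{-3/2}j^{1/2}(j^2\omega)^{1/2}$.
\end{proof}

The next proof uses inflation \citep{wolfe19} for forms (ii) and (iii).

\begin{prop}\label{prop:binary}
If $\G$ has form (i), (ii) or (iii) and its variables are binary, then some
$p\in\Mb(\G)$ has $d(p,\M(\G))\ge1/14$.
\end{prop}

\begin{proof}
\emph{Form (i).} Use Lemma \ref{lem:perm} with $\phi_{uz}(v)=v+uz$, which gives
the box of \citet{pr94}. The inequality of \citet{chsh69} says that
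$\omega\le3/4$, and $1-\sqrt3/2>1/14$.

For the other forms, take
\[
p(x)=\tfrac1{16}\bigl\{1+z(-1)^{u+w}+(1-z)(-1)^{v+w}\bigr\}.
\]
Under $p$, the bits $X_w$ and $X_z$ are fair and independent, and $X_w$ equals
$X_u$ if $X_z=1$ and equals $X_v$ if $X_z=0$. The active sets $A$ are $\{u,w\}$,
$\{v,w\}$, $\{u,w,z\}$ and $\{v,w,z\}$. Lemma \ref{lem:member} applies, with
bases $A\setminus\{z\}$ in form (ii) and $A$ in form (iii). Let $q\in\M(\G)$ and
$\varepsilon=d(p,q)$. Then
\begin{equation}\label{eq:loss}
q(X_z=1,X_u\ne X_w)+q(X_z=0,X_v\ne X_w)\le\varepsilon.
\end{equation}

\emph{Form (ii).} Suppose $\varepsilon\le1/14$. Put $Y_u=h(\alpha,1)$,
$Y_w=f(\alpha,\lambda)$ and $Y_v=g(\lambda,0)$, and let
$L=\Pr(Y_u\ne Y_w)+\Pr(Y_v\ne Y_w)$. Each $q(w,z)$ is within $\varepsilon$ of
$1/4$, so $s(z\mid w)\ge1/2-2\varepsilon\ge5/14$. Hence \eqref{eq:loss} gives
$\varepsilon\ge5L/14$.

Let $Y'$ be an independent copy of $Y$. Since $Y_u\indep Y_v$, we have
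$\Pr(Y_u\ne Y_v')=\Pr(Y_u\ne Y_v)\le L$. As $Y_w$ has law $q(w)$, it follows that
\[
\tfrac12-2\varepsilon^2\le\Pr(Y_w\ne Y_w')
\le\Pr(Y_w\ne Y_u)+\Pr(Y_u\ne Y_v')+\Pr(Y_v'\ne Y_w')\le2L.
\]
So $L\ge1/4-\varepsilon^2>1/5$, and $\varepsilon>1/14$, a contradiction.

\emph{Form (iii).} Cut the cycle by replacing $z$ with two copies $z'$ and $z''$
that use the same equation as $z$. The copy $z'$ receives $\xi_{\{z,u\}}$ and an
independent copy of $\xi_{\{z,v\}}$. The copy $z''$ receives $\xi_{\{z,v\}}$ and
an independent copy of $\xi_{\{z,u\}}$. Their private noises are independent.
Then $(X_{z'},X_u,X_w)$ and $(X_{z''},X_v,X_w)$ have the corresponding margins of
$q$ as their laws, and $(X_{z'},X_u)\indep(X_{z''},X_v)$.

On the event $\{X_{z'}=1,X_{z''}=0,X_u\ne X_v\}$, one of $X_u$ and $X_v$ differs
from $X_w$. Writing $a_i=q(X_z=1,X_u=i)$ and $b_i=q(X_z=0,X_v=i)$, we deduce from
\eqref{eq:loss} that $a_0b_1+a_1b_0\le\varepsilon$. The four events defining
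$a_i$ and $b_i$ are disjoint and have probability $1/4$ under $p$. Their
shortfalls from $1/4$ under $q$ therefore total at most $\varepsilon$, which gives
$a_0b_1+a_1b_0\ge1/8-\varepsilon/4$. Thus $\varepsilon\ge1/10$.
\end{proof}

With more states the distance can be made close to one; see Appendix
\ref{app:large} for the proof.

\begin{prop}\label{prop:large}
If $\G$ has form (i), (ii) or (iii) and each variable has $k\ge3$ states, then
some $p\in\Mb(\G)$ has $d(p,\M(\G))\ge1-17k^{-1/2}\log_2k$.
\end{prop}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\G$ is unobstructed, then (a) holds by Proposition \ref{prop:dag}. If it has
an obstruction (O1) or (O2), then (b) holds by Proposition \ref{prop:parity},
because $1-k^{-1/2}\ge\tau_k$. Otherwise Lemma \ref{lem:forms} gives a
four-vertex induced subgraph with the same model as a graph of form (i), (ii) or
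(iii). Proposition \ref{prop:binary} or \ref{prop:large}, whichever has the
larger bound, then yields (b) by Lemma \ref{lem:restrict}. The last sentence of
the theorem is Example \ref{exm:sharp}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
If $\M(\G)=\Mb(\G)$ then (b) fails, so (a) shows that $\M(\G)$ is a DAG model.
The converse is immediate, and this proves (i). For (ii), an unobstructed graph
has $\delta=\Delta$ for every state-space. Any other graph satisfies (b) for every
$k$, so both suprema equal one.
\end{proof}

\begin{rmk}
Either an obstruction or the DAG $\Hh$ can be found in polynomial time. To test
whether $A$ has a base containing a given $a\in A$, start from $S=V$. Alternately
replace $S$ by the district of $a$ in $\G_S$ and delete $\st(S)\setminus A$, until
nothing changes. Every base containing $a$ survives, so one exists if and only if
the final $S$ is a base. Every base meets $A$, and only pairs and triples need to
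be tested. This does not decide whether an unobstructed graph has $\delta=0$.
\end{rmk}

\section{Extension to the quantum case}\label{sec:quantum}

Let $\D$ be a DAG with observed vertices $V$ and further latent vertices, which
may have parents. For a latent vertex $l$, let $B(l)$ be the set of observed
vertices reached from $l$ by directed paths with latent interior. The
\emph{latent projection} $\G$ has the singletons and the subsets of the sets
$B(l)$ as its faces. It has $a\to b$ whenever such a path leads from $a$ to $b$.

Following \citet{hlp14}, let each edge out of a latent vertex carry a
finite-dimensional quantum system. Each latent vertex applies a channel to its
incoming systems, and each observed vertex measures them. These operations may
depend on the values of observed parents. Write $\Q(\D)$ for the resulting set of
laws of $X_V$, and $\overline\Q(\D)$ for the set of distributions satisfying all
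polynomial equations valid on it.

We have $\M(\G)\subseteq\Q(\D)$, since finite-valued latent variables suffice for
$\M(\G)$ \citep{rosset18} and can be passed along latent paths. By the
d-separation theorem of \citet{hlp14}, every member of $\Q(\D)$ satisfies the
independences given by m-separation in $\G$. \citet{zhang24} show that the nested
constraints hold too, and give examples in which they are not sufficient. Quantum
systems can violate classical inequalities, so the result of \citet{evans23} does
not by itself say when $\Q(\D)$ has inequalities.

\begin{thm}
For any finite state-spaces of size at least two, either $\overline\Q(\D)$ is the
model of a DAG on $V$, or it contains a distribution at distance at least $1/14$
from $\Q(\D)$. In particular, $\Q(\D)$ is described by equality constraints alone
if and only if it is the model of a DAG on $V$.
\end{thm}

\begin{proof}
If $\G$ is unobstructed, then $\M(\G)\subseteq\Q(\D)\subseteq\M(\Hh)=\Mb(\G)$ by
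Proposition \ref{prop:dag}, so $\overline\Q(\D)=\M(\Hh)$. Otherwise take the
binary distribution $p$ constructed above on an obstruction $K$. We have
$p^\circ\in\Mb(\G)\subseteq\overline\Q(\D)$, and must bound its distance from
$\Q(\D)$.

Delete the observed vertices outside $K$ to obtain a DAG $\D'$, whose projection
is $\G_K$. The modification in Lemma \ref{lem:restrict} can only increase each
measurement operator used in computing $q(x_K,0)$. Hence
$d(p^\circ,\Q(\D))\ge d(p,\Q(\D'))$. The bound in Proposition \ref{prop:parity}
uses only a conditional independence, so this settles (O1) and (O2).

In the remaining case Lemma \ref{lem:forms} applies. In $\D'$, discard latent
vertices with $B(l)=\emptyset$, and absorb those with $B(l)=\{a\}$ into the
measurement at $a$. Any other has $B(l)=\{a,b\}$. It has no observed parent, since
that would be a common parent of $a$ and $b$, and its latent parents have the same
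set $B(l)$. So each pair of siblings simply shares a fixed bipartite state,
independent of the others. Orienting a vertex $a$ loses no distributions, because
its sibling can prepare its own half of their state conditionally on $X_a$.

It remains to check Proposition \ref{prop:binary} for such states. In form (i),
the factorization in \eqref{eq:formi} holds with $Q$ the law of local measurements
on a bipartite state. The bound of \citet{tsirelson80} gives
$\omega\le\cos^2(\pi/8)$, and $1-\cos(\pi/8)>1/14$. In form (ii), define
$Y_u,Y_w,Y_v$ by performing the three measurements, with input $1$ at $u$ and
input $0$ at $v$. In form (iii), give $z'$ and $z''$ one half each of fresh copies
of the two states, in place of the copied latent variables. In both cases all
measurements act on distinct systems, and the groups of variables asserted to be
independent use disjoint sets of states. Those two arguments therefore apply
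unchanged.
\end{proof}

We have not determined how the best quantum threshold grows with $k$, nor whether
the logarithm in $\tau_k$ is needed.

\appendix

\section{Graphical results}

We repeatedly use the following observation. Let $S$ be bidirected-connected, and
suppose $y\sto s$ for some $s\in S$. Then
\begin{equation}\label{eq:star}
\st(S)\cup\{y\}\subseteq A\subseteq S\cup\{y\}
\quad\text{implies that $A$ is parameterizing.}
\end{equation}
Indeed, $S$ is a base if $y\to s$, and $S\cup\{y\}$ is a base if $y\lr s$.

\subsection{Finding a vertex to remove}\label{app:sink}

In this subsection $\G$ is unobstructed. Write $v\prec w$ if $v\lr w$ and there is
a vertex $u\ne v$ with $u\sto w$ and $u\not\sim v$. We say that $u$
\emph{certifies} $v\prec w$. Write $v\Rightarrow w$ if $v\to w$ or $v\prec w$; this
implies $v\sto w$.

\begin{lem}\label{lem:rules}
Let $v\prec w$ and $t\notin\{v,w\}$.
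\begin{itemize}
\item[(a)] If $w\to t$ and $t\sim v$, then $v\Rightarrow t$.
\item[(b)] If $\{t,v,w\}$ is parameterizing, then $t\sto w$ or $v\Rightarrow t$.
\item[(c)] We do not have $w\prec v$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u$ certify $v\prec w$.

(a) Here $t\ne u$. Put $S=\{v,w,t\}$. If $v\to t$ we are done. If $v\lr t$, then
$S$ is bidirected-connected and $w\notin\st(S)$, so $\{u,t,v\}$ is parameterizing
by \eqref{eq:star}. As there is no (O2) we have $u\sto t$, and so $v\prec t$.
Finally suppose $t\to v$. Since $(u,w,v,t)$ is not an (O3), we have $t\sto w$, and
acyclicity forces $t\lr w$. Then $S$ is bidirected-connected with $\st(S)=\{v\}$,
and \eqref{eq:star} makes $\{u,v\}$ an (O1). So this case does not occur.

(b) Suppose $t\sto w$ fails, so that $t\ne u$. As there is no (O2), we have
$t\sim v$. If $t\not\sim w$, then the absence of (O2) also gives $t\sto v$, and
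$(u,w,v,t)$ is an (O3). Hence $t\sim w$. This leaves only $w\to t$, and (a)
applies.

(c) If $z$ certified $w\prec v$, then $(u,w,v,z)$ would be an (O3).
\end{proof}

\begin{lem}\label{lem:acyclic}
The relation $\Rightarrow$ has no cycles.
\end{lem}

\begin{proof}
Suppose otherwise, and take a shortest cycle. Since $\G$ is acyclic, we can write
it as
\[
v\prec w=c_m\Rightarrow c_{m-1}\Rightarrow\dots\Rightarrow c_0=v,\qquad m\ge1,
\]
with the $c_i$ distinct. We claim, for $i=0,\dots,m$, that $c_i\to\dots\to c_0$ is
a directed path all of whose vertices other than $w$ are siblings of $w$. This is
clear for $i=0$. Assume it for some $i<m$, and put $y=c_{i+1}$.

We first show that
\begin{equation}\label{eq:step}
\text{if $y\ne w$, then $y\lr w$, and $y\sim t$ for every $t\ne y$ with $t\sto w$.}
\end{equation}
The set $S=\{w,c_0,\dots,c_i\}$ is bidirected-connected, $\st(S)\subseteq\{v,w\}$,
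and $y\sto c_i$. So $\{y,v,w\}$ is parameterizing by \eqref{eq:star}. Either of
$v\Rightarrow y$ and $y\Rightarrow w$ would give a shorter cycle. By Lemma
\ref{lem:rules}(b) we therefore have $y\sto w$, but neither $y\to w$ nor
$y\prec w$. This is \eqref{eq:step}.

It remains to show that $y\to c_i$. Suppose instead that $y\prec c_i$. If $i\ge1$,
then $c_{i-1}\lr w$, so $c_{i-1}\sim y$, either because $y=w$ or by
\eqref{eq:step}. Lemma \ref{lem:rules}(a), applied to $y\prec c_i$, gives
$y\Rightarrow c_{i-1}$. This shortens the cycle.

If $i=0$, then $y\prec v$, so $y\ne w$ by Lemma \ref{lem:rules}(c), and the cycle
has length at least three. Let $t$ certify $y\prec v$. As $t\not\sim y$,
\eqref{eq:step} shows that $t\ne w$ and that $t\sto w$ fails. The set $\{t,v,w\}$
is parameterizing by \eqref{eq:star} with $S=\{v,w\}$, so Lemma
\ref{lem:rules}(b) gives $v\Rightarrow t$. But also $t\Rightarrow v$: either
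$t\to v$, or $t\lr v$ and $y$ certifies $t\prec v$. This is a cycle of length two,
again a contradiction.

The claim follows. For $i=m$ it says that $\{c_0,\dots,c_m\}$ is
bidirected-connected, with $v$ as its only sterile vertex. If $u$ certifies
$v\prec w$, then \eqref{eq:star} makes $\{u,v\}$ an (O1), which is impossible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sink}]
By Lemma \ref{lem:acyclic} there is a vertex $v$ such that $v\Rightarrow w$ holds
for no $w$. It is childless. Suppose some member of $\mb(v)$ is not adjacent to
$v$. Choose a chain $v\lr w_1\lr\dots\lr w_r$ and a vertex $u\ne v$ with
$u\sto w_r$ and $u\not\sim v$, so that $r\ge1$ is as small as possible.

By minimality, each $w_i$ with $i\ge2$ differs from $v$, is adjacent to $v$, and is
not a sibling of $v$. It is therefore a parent of $v$. Thus only $v$ and $w_1$ can
be sterile in $\{v,w_1,\dots,w_r\}$, and $\{u,w_1,v\}$ is parameterizing by
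\eqref{eq:star}. As there is no (O2) we have $u\sto w_1$. So $v\prec w_1$,
contrary to the choice of $v$.
\end{proof}

\subsection{Reduction to three forms}\label{app:forms}

\begin{proof}[Proof of Lemma \ref{lem:forms}]
We work in $\G_K$. By \eqref{eq:star} with $S=\{b,c\}$, and the absence of (O1),
\begin{equation}\label{eq:bow}
\text{if $a\not\sim c$, $a\sto b$ and $b\lr c$, then $b$ is not a parent of $c$.}
\end{equation}
Hence $w$ is not a parent of $v$. Nor is it a parent of $u$, since that would force
$u\lr w$ and again contradict \eqref{eq:bow}.

If $z\not\sim w$, the hypotheses are symmetric under the swap of $(u,w)$ with
$(z,v)$, so $v$ has no children. Otherwise $w\to z\to v$, and $v$ has no children
by acyclicity. In this second case,
\begin{equation}\label{eq:verma}
\text{$z\lr v$ fails, and $u\lr w$ and $u\lr z$ do not both hold.}
\end{equation}
For if not, then $\{u,v\}$ would be parameterizing, by \eqref{eq:star} with
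$S=\{w,v,z\}$ or $S=K$ respectively.

Any three vertices include $\{u,v\}$ or $\{w,z\}$, and neither pair are siblings.
So faces have at most two vertices. Two siblings and a common parent would be
mutually adjacent, so would include $w$ and $z$, with one of these as the parent.
But $z$ is not a parent of $w$, and $w$ is not a parent of $u$ or $v$. This proves
the last sentence of the lemma.

\emph{Case 1: $u\lr w$ and $z\sto u$.} We claim that $u$ has no children. If
$z\not\sim w$, then \eqref{eq:bow} excludes $u\to w$; it also excludes $u\to z$,
which would force $u\lr z$. If $w\to z$, then $z\to u$ by \eqref{eq:verma}, and
the claim follows from acyclicity. So the only possible directed edges are
$z\to u$, $z\to v$ and $w\to z$.

If $z$ has no sibling, we have form (ii). Otherwise $z\not\sim w$ by
\eqref{eq:verma}, so $z$ has no parents. If it has one sibling, orienting it gives
form (ii). If it has two, then the swapped version of the claim shows that $z$ has
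no children, and we have form (iii).

\emph{Case 2: $z\lr v$ and $u\sto z$.} Here $z\not\sim w$ by \eqref{eq:verma}, and
the swap returns us to Case 1.

\emph{Case 3: neither of the above.} If $u\lr w$, then $u$ has no parents and no
other sibling, and we orient it. If $z\lr v$, then $z\not\sim w$, and we can
likewise orient $z$. We now have $u\to w\lr v\gets z$, and the only other possible
edges are $w\to z$ and those between $u$ and $z$. If $z\to u$, then acyclicity
excludes $w\to z$, and we swap. So we may assume that $u$ has no parents.
Orienting it if $u\lr z$ gives form (i).
\end{proof}

\section{Results for large state-spaces}\label{app:large}

Put $\ell=\log_2k$. For forms (i) and (ii) we choose the permutations in Lemma
\ref{lem:perm} at random. Consider three families of subsets of $\Z_k^4$:
\begin{itemize}
\item $\mathcal F_1$ consists of the sets $\{(u,w,v,z):u\in\Z_k\}$, for fixed
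$w,v,z$;
\item $\mathcal F_k$ consists of the sets $\{(u,f(u),g(z),z):u,z\in\Z_k\}$, for
$f,g:\Z_k\to\Z_k$;
\item $\mathcal F_{k^2}$ consists of the sets
$\{(h(i,z),f(i,j),g(j,z),z):i,j,z\in\Z_k\}$, for $f,g,h:\Z_k^2\to\Z_k$.
\end{itemize}
Each family $\mathcal F_m$ has at most $k^{3m}$ members, all of size at most $km$.

\begin{lem}\label{lem:random}
The permutations $\phi_{uz}$ can be chosen so that $|\Omega\cap F|\le15m\ell$ for
all $m\in\{1,k,k^2\}$ and $F\in\mathcal F_m$.
\end{lem}

\begin{proof}
Choose them independently and uniformly. A uniform permutation takes $n\le k$
prescribed values with probability at most $(k-n)!/k!\le(e/k)^n$. So any $n$
distinct points all lie in $\Omega$ with probability at most $(e/k)^n$. For
$n=\lceil15m\ell\rceil$ and $F\in\mathcal F_m$, this gives
\[
\Pr(|\Omega\cap F|\ge n)\le\binom{km}{n}\Bigl(\frac ek\Bigr)^n
\le\Bigl(\frac{e^2m}{n}\Bigr)^n\le2^{-n}\le k^{-15m}.
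\]
The total probability of failure is thus at most $3k^{-12}<1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:large}]
For forms (i) and (ii), let $p$ be uniform on the set $\Omega$ from Lemma
\ref{lem:random}. It lies in $\Mb(\G)$ by Lemma \ref{lem:perm}. Throughout,
$q\in\M(\G)$ is arbitrary.

\emph{Form (i).} For fixed $\lambda$, the points counted by $Q$ in
\eqref{eq:formi} form a member of $\mathcal F_k$. So $\omega\le15\ell/k$, and Lemma
\ref{lem:perm} gives $1-d(p,q)\le\sqrt{15\ell/k}$.

\emph{Form (ii).} We subsample the latent variables in \eqref{eq:formii}. Take
independent copies $\alpha_i$ and $\lambda_j$ for $i,j\in\Z_k$. For $x=(u,w,v,z)$,
let $N_x$ count the pairs $(i,j)$ with
\[
h(\alpha_i,z)=u,\qquad f(\alpha_i,\lambda_j)=w,\qquad g(\lambda_j,z)=v.
\]
Write $r_z(u)=\Pr\{h(\alpha,z)=u\}$ and $t_z(v)=\Pr\{g(\lambda,z)=v\}$, and define
the following functions of $x$:
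\[
y=k^2Q(x),\qquad b=1+k\,r_z(u)+k\,t_z(v),\qquad\sigma=k\,s(z\mid w).
\]
Then $\E N_x=y$. Two pairs $(i,j)$ can share both indices, only $j$, only $i$, or
neither. These cases contribute at most $y$, $k\,r_z(u)y$, $k\,t_z(v)y$ and $y^2$
to $\E N_x^2$. Hence $\E N_x^2\le y(b+y)$, and the second moment inequality gives
$\Pr(N_x>0)\ge y/(b+y)$. The set $\{x:N_x>0\}$ always belongs to
$\mathcal F_{k^2}$, so averaging over $x\in\Omega$ yields
\begin{equation}\label{eq:cover}
\E_p\,\frac{y}{b+y}\le\frac{15\ell}{k}.
\end{equation}

Under $p$ the triple $(u,w,z)$ is uniform, so
$\E_p\,\sigma=\E_p[\sigma k\,r_z(u)]=1$. By the bound for $\mathcal F_1$, the law
of $(w,v,z)$ is at most $15\ell$ times the uniform law, so
$\E_p[\sigma k\,t_z(v)]\le15\ell$. Therefore
\begin{equation}\label{eq:weight}
\E_p(1+\sigma b)\le3+15\ell\le18\ell.
\end{equation}

On $\Omega$ we have $q/p=\sigma y$. The quantity $(1+\sigma b)y/(b+y)$ is a
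weighted average of $1$ and $\sigma y$, so it is at least $\min\{1,\sigma y\}$. By
Cauchy--Schwarz, \eqref{eq:cover} and \eqref{eq:weight},
\[
1-d(p,q)=\E_p\min\{1,\sigma y\}\le\E_p\sqrt{\min\{1,\sigma y\}}
\le\Bigl(18\ell\cdot\frac{15\ell}{k}\Bigr)^{1/2}<\frac{17\ell}{\sqrt k}.
\]

\emph{Form (iii).} Let $j\ge3$ be the odd member of $\{k-1,k\}$. By Lemma
\ref{lem:restrict} we may work over $\Z_j$. Let $p$ be uniform on
$C=\{(u,u+v,v,u-v):u,v\in\Z_j\}$, with arithmetic modulo $j$. Each pair of
coordinates takes every value exactly once on $C$. So all active sets have at least
three vertices. They are their own bases and intersect pairwise, whence
$p\in\Mb(\G)$ by Lemma \ref{lem:member}.

We use the inequality of \citet{finner92}, which \citet{renou19} applied to
networks. It implies that if $E_1,\dots,E_4$ are events determined by four
independent variables, and $E_i$ does not depend on the $i$th, then
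$\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/3}$. Absorb the private noises into the
latent variables of the four edges $B$ of the cycle. Each $X_B$ does not depend on
the variable of the opposite edge, so $q(x)\le\prod_Bq(x_B)^{1/3}$. For $x\in C$ it
follows that
\[
\min\{p(x),q(x)\}\le p(x)^{1/4}q(x)^{3/4}
\le j^{-1/2}\prod_Bq(x_B)^{1/4}\le\frac{j^{-1/2}}4\sum_Bq(x_B).
\]
Summing over $C$ gives $1-d(p,q)\le j^{-1/2}\le17\ell/\sqrt k$.
\end{proof}

\end{document}
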